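\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\im}{\mathsf{i}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\textit{Count the Codewords:}\\
A Short Proof of the Error Bound for Binarized Back-Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feuillen, Davies, Vandendorpe and Jacques showed that projected
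back-projection still recovers all sparse signals when both the measurements
and the sensing matrix are dithered and reduced to their signs. We give a
short, self-contained proof of their theorem. Sparse signals produce few binary
codewords, so a union bound over these codewords, together with one
symmetrization, replaces the covering of the signal set and the study of the
quantizer's jumps. The proof applies to every complex matrix with the
restricted isometry property (RIP) and has explicit constants. For $s$-sparse
signals and $m$ measurements, it bounds the error due to quantization by
$O(\sqrt{s/m})$, up to logarithms.
\end{abstract}

\section{Introduction}

Compressive sensing (CS) estimates sparse signals from few linear
measurements, typically under the RIP \cite{FR}. Xu and Jacques \cite{XJ}
proved that RIP matrices remain usable after quantization if a random dither
is added first: projected back-projection (PBP) of the quantized data (PBPQ)
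approximates all bounded sparse signals at once. Feuillen, Davies, Vandendorpe
and Jacques \cite{FDVJ} then binarized the back-projection matrix too. For the
resulting scheme, QPBPQ, they stated a uniform error bound of order
$\sqrt{s/m}$ and sketched its proof.

That proof splits the error in two. The first part is bounded by the main
result of \cite{XJ}. The second, the degradation caused by binarizing the
matrix, is bounded on a fine net of signals. Because the quantizer is
discontinuous, leaving the net requires \cite[Lemma~6.1]{XJ}, which controls
how many bits can change near a net point. The radius of the net must then be
balanced against the target accuracy. The refinement of \cite{XJ} for
sub-Gaussian matrices in \cite{CLDN} also proceeds by covering. Quantized
sensing matrices were later studied in \cite{CWNW,CNW}, for random designs and
other estimators.

Here we work with the outputs of the quantizer, which form a finite set and
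need no approximation. The tools are classical. Symmetrizing and then counting
sign patterns is the method of Vapnik and Chervonenkis (VC) \cite{VC}, and the
count itself goes back to Schl\"afli. Linearizing a squared norm by a Gaussian
average is a standard device, used for instance in \cite{HKZ}. In 1-bit CS,
codewords were counted in \cite{JLBB} to obtain lower bounds, and VC theory
appears in \cite{BL,Sp,AV}. The closest precedent for our method is the work
of Bilyk and Lacey \cite{BL}, who prove a sign-product embedding for Gaussian
matrices by symmetrization and VC estimates. Recently, Abdalla, Balan and Chen
\cite{ABC} obtained the uniform rate $\sqrt{s\log(eN/s)/m}$ in dimension $N$
for iterative hard thresholding from signs of Gaussian measurements. In our
setting the matrix is fixed and only the dithers are random.

This note makes three contributions: (\textit{i}) a proof of the theorem of
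\cite{FDVJ} in which a single lemma gives both the degradation bound and the
reconstruction bound, with no net and no result from \cite{XJ};
(\textit{ii}) a gain of $\sqrt s$ over the degradation estimate derived in
\cite{FDVJ}; (\textit{iii}) as a separate complement, the removal of the factor
$\log m$ by two textbook inequalities.

\section{System Model \& Reconstruction}

Let $1\le s\le N$. We fix a matrix $\bs\Phi\in\CC^{m\times N}$ with the
RIP$(2s,\delta)$, where $0\le\delta<1$:
\[
(1-\delta)\|\bs w\|_2^2\le\tfrac1m\|\bs\Phi\bs w\|_2^2
\le(1+\delta)\|\bs w\|_2^2
\qquad\text{for all $2s$-sparse }\bs w\in\CC^N .
\]
In particular $m\ge s$. We identify $\CC^n$ with $\RR^{2n}$, with inner
product $\langle\bs u,\bs v\rangle:=\RE(\bs u^*\bs v)$. The vector $\bs v_\mT$
is $\bs v$ with its entries outside $\mT$ set to zero, and we use the norm
$\|\bs v\|_{(2s)}:=\max_{|\mT|\le2s}\|\bs v_\mT\|_2$.

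The quantizer of resolution $\alpha>0$ maps $u\in\RR$ to
$\mQ_\alpha(u):=\alpha\lfloor(u+\xi)/\alpha\rfloor+\alpha/2$, where the dither
$\xi$ is uniform on $(-\alpha/2,\alpha/2)$. It acts on the real and imaginary
parts of every entry of a vector or matrix, and all dithers are independent.
The error $\mQ_\alpha(u)-u$ ranges over an interval of length $\alpha$. It is
centered, since $\E\lfloor r+U\rfloor=r$ for $U$ uniform on $(0,1)$.

Given resolutions $\epsilon,\nu>0$, set $\bs\Psi:=\mQ_\nu(\bs\Phi)$ and
$\bs z(\bs x):=\mQ_\epsilon(\bs\Phi\bs x)$. The same measurement dither
$\bs\xi\in\CC^m$ serves for all signals. As in \cite{FDVJ}, the signals are
those within the 1-bit range,
\[
\mK:=\{\bs x\in\CC^N:\ \bs x\text{ is $s$-sparse and }
2\|\bs\Phi\bs x\|_\infty\le\epsilon\}.
\]
With $\sign0:=1$, the \emph{codeword} of $\bs x\in\mK$ is
\begin{equation}\label{eq:sign}
\bs z(\bs x)=\tfrac\epsilon2\big(\sign\RE(\bs\Phi\bs x+\bs\xi)
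+\im\,\sign\IM(\bs\Phi\bs x+\bs\xi)\big)
\ \in\ \tfrac\epsilon2\{\pm1\pm\im\}^m .
\end{equation}
Likewise, $\bs\Psi$ is binary when $\nu\ge2\max_{j,l}|\Phi_{jl}|$, although
the proof allows any $\nu$. The QPBPQ estimate is
\[
\hat{\bs x}:=\mathsf H_s\big(\tfrac1m\bs\Psi^*\bs z(\bs x)\big),
\]
where $\mathsf H_s$ keeps $s$ entries of largest modulus, with ties broken
arbitrarily.

\section{Bound on Quantized PBP}\label{sec:bound}

\begin{theorem}\label{thm:main}
Let $L:=3s\log\frac{eN}s+2s\log\frac{em}s$ and $t>0$. Each of the following
bounds holds with probability at least $1-e^{-t}$, simultaneously for all
$\bs x\in\mK$:
\begin{align}
\tfrac1m\|(\bs\Psi-\bs\Phi)^*\bs z(\bs x)\|_{(2s)}
&\le\epsilon\nu\sqrt{\frac{L+t}{2m}},\label{eq:deg}\\
\|\bs x-\hat{\bs x}\|_2
&\le2\delta\|\bs x\|_2+\epsilon\sqrt{\frac{8(\nu^2+8)(L+t)}{m}}.
\label{eq:err}
\end{align}
\end{theorem}

We begin with the usual thresholding argument \cite{XJ,FDVJ}. Put
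$\bs a:=\frac1m\bs\Psi^*\bs z(\bs x)$ and
$\mT:=\supp\bs x\cup\supp\hat{\bs x}$. As $\hat{\bs x}$ is a best $s$-sparse
approximation of $\bs a$, we have
$\|\bs a_\mT-\hat{\bs x}\|_2\le\|\bs a_\mT-\bs x\|_2$. By the RIP, the
$\mT\times\mT$ block of the Hermitian matrix $\frac1m\bs\Phi^*\bs\Phi-\bs I$
has norm at most $\delta$. Hence
\begin{equation}\label{eq:split}
\|\bs x-\hat{\bs x}\|_2\le2\|\bs a_\mT-\bs x\|_2
\le2\delta\|\bs x\|_2
+\tfrac2m\|\bs\Psi^*\bs z(\bs x)-\bs\Phi^*\bs\Phi\bs x\|_{(2s)} .
\end{equation}

We control the norms in \eqref{eq:deg} and \eqref{eq:split} through the even
convex function $F_\kappa(\bs v):=\exp(\|\bs v\|_{(2s)}^2/2\kappa^2)$, where
$\kappa>0$. For random vectors $\bs v(\bs x)$, Markov's inequality
gives\footnote{All suprema are over $\bs x\in\mK$. They are measurable, since
the norms to which we apply \eqref{eq:markov} are semialgebraic functions of
$\bs x$ and the dithers.}
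\begin{equation}\label{eq:markov}
\E\sup_{\bs x}F_\kappa(\bs v(\bs x))\le e^L
\quad\Longrightarrow\quad
\mathbb P\Big(\sup_{\bs x}\|\bs v(\bs x)\|_{(2s)}>\kappa\sqrt{2(L+t)}\Big)
\le e^{-t}.
\end{equation}
The next lemma passes from one fixed codeword to all signals.

\begin{lemma}\label{lem:max}
Let $\bs B\in\CC^{m\times N}$ be a random matrix independent of $\bs\xi$.
Suppose that
\begin{equation}\label{eq:hyp}
\E\exp\langle\bs w,\bs B^*\bs z\rangle\le\exp(\kappa^2\|\bs w\|_2^2/4)
\end{equation}
for every fixed $2s$-sparse $\bs w$ and every fixed
$\bs z\in\frac\epsilon2\{\pm1\pm\im\}^m$. Then
$\E\sup_{\bs x}F_\kappa(\bs B^*\bs z(\bs x))\le e^L$.
\end{lemma}

\begin{proof}
Condition on $\bs\xi$. This fixes the codebook
$\mZ:=\{\bs z(\bs x):\bs x\in\mK\}$ and leaves the law of $\bs B$ unchanged.

We first count $\mZ$. Let $p(n,d)$ be the largest number of sign patterns of
$n$ affine functions on $\RR^d$. The points sharing a pattern form a convex
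set. One more function can split such a set only if it is nonconstant and its
zero hyperplane meets the set. Thus $p(n,d)\le p(n-1,d)+p(n-1,d-1)$, with
$p(0,d)=p(n,0)=1$. By induction $p(n,d)\le\sum_{i\le d}\binom ni$, which is at
most $(en/d)^d$ for $n\ge d\ge1$. On each support of size $s$, the codeword
\eqref{eq:sign} is the sign pattern of $2m$ affine functions on $\RR^{2s}$.
Therefore
\[
|\mZ|\le\tbinom Ns\,p(2m,2s)\le(eN/s)^s(em/s)^{2s}.
\]

Now fix $\bs z\in\mZ$ and a set $\mT$ of size $k:=\min(2s,N)$. Let $\bs g$ be
a standard Gaussian vector of $\CC^\mT\simeq\RR^{2k}$, independent of $\bs B$.
By Fubini's theorem and \eqref{eq:hyp},
\begin{equation}\label{eq:gauss}
\E_{\bs B}\exp\frac{\|(\bs B^*\bs z)_\mT\|_2^2}{2\kappa^2}
=\E_{\bs g}\E_{\bs B}\exp\langle\bs g/\kappa,\bs B^*\bs z\rangle
\le\E_{\bs g}\exp\frac{\|\bs g\|_2^2}4=2^k .
\end{equation}
Bound the maximum over $\bs z$ and $\mT$ by the sum. As
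$\binom Nk2^k\le(eN/s)^{2s}$, its expectation is at most
$|\mZ|(eN/s)^{2s}\le e^L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Hoeffding's lemma \cite{Ho}: a centered real variable $X$ with values in
an interval of length $\ell$ satisfies
$\E e^{\lambda X}\le e^{\lambda^2\ell^2/8}$ for all $\lambda\in\RR$. Applied
to the $2mN$ independent real components of $\bs\Psi-\bs\Phi$, it gives, for
all $\bs w\in\CC^N$ and $\bs h\in\CC^m$,
\begin{equation}\label{eq:mgf1}
\E\exp\langle\bs w,(\bs\Psi-\bs\Phi)^*\bs h\rangle
=\prod_{j,l}\E\exp\langle\Psi_{jl}-\Phi_{jl},\,h_j\overline{w_l}\rangle
\le\exp\big(\nu^2\|\bs w\|_2^2\|\bs h\|_2^2/8\big).
\end{equation}
Every entry of a codeword has squared modulus $\epsilon^2/2$. So
$\bs B=\bs\Psi-\bs\Phi$ satisfies \eqref{eq:hyp} with
$\kappa^2=m\epsilon^2\nu^2/4$, and \eqref{eq:deg} follows from
Lemma~\ref{lem:max} and \eqref{eq:markov}.

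For \eqref{eq:err}, take $\kappa^2=m\epsilon^2(\nu^2+8)$. Write
$\bs\Psi^*\bs z(\bs x)=\sum_j\bs V_j(\bs x)$, where $\bs V_j(\bs x)$ is
$z_j(\bs x)$ times the $j$th column of $\bs\Psi^*$. The random functions
$\bs V_1,\dots,\bs V_m$ are independent. Their sum has mean
$\bs\Phi^*\bs\Phi\bs x$, because the two quantizers are independent and
unbiased. Let $(\bs V_j')_j$ be an independent copy of $(\bs V_j)_j$, and let
$\bs D$ be a diagonal matrix of independent uniform signs $\sigma_j$,
independent of everything else. Then
\begin{align}
\E\sup_{\bs x}F_\kappa\big(\bs\Psi^*\bs z(\bs x)-\bs\Phi^*\bs\Phi\bs x\big)
&\le\E\sup_{\bs x}F_\kappa\Big(\sum_j\big(\bs V_j(\bs x)-\bs V_j'(\bs x)\big)\Big)
\notag\\
&=\E\sup_{\bs x}F_\kappa\Big(\sum_j\sigma_j\big(\bs V_j(\bs x)-\bs V_j'(\bs x)\big)\Big)
\notag\\
&\le\E\sup_{\bs x}F_\kappa\big(2\bs\Psi^*\bs D\bs z(\bs x)\big).
\label{eq:sym}
\end{align}
The three steps use Jensen's inequality, the freedom to swap $\bs V_j$ with
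$\bs V_j'$, and the bound
$F_\kappa(\bs u-\bs v)\le\frac12F_\kappa(2\bs u)+\frac12F_\kappa(2\bs v)$.

It remains to check \eqref{eq:hyp} for $\bs B=2\bs D\bs\Psi$, which is
independent of $\bs\xi$. We have
$\langle\bs w,\bs B^*\bs h\rangle
=\langle\bs w,(\bs\Psi-\bs\Phi)^*(2\bs D\bs h)\rangle
+2\sum_j\sigma_j\langle(\bs\Phi\bs w)_j,h_j\rangle$.
Averaging over $\bs\Psi$ by \eqref{eq:mgf1}, and then over the signs by
Hoeffding's lemma, yields
\begin{equation}\label{eq:mgf2}
\E\exp\langle\bs w,\bs B^*\bs h\rangle
\le\exp\Big(\sum_j\big(\tfrac12\nu^2\|\bs w\|_2^2
+2|(\bs\Phi\bs w)_j|^2\big)|h_j|^2\Big).
\end{equation}
If $\bs w$ is $2s$-sparse, then $\|\bs\Phi\bs w\|_2^2\le2m\|\bs w\|_2^2$. If
also $|h_j|^2=\epsilon^2/2$ for all $j$, the exponent is at most
$m\epsilon^2(\nu^2+8)\|\bs w\|_2^2/4$, as required. Lemma~\ref{lem:max} now
bounds \eqref{eq:sym} by $e^L$, and \eqref{eq:markov} and \eqref{eq:split}
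give \eqref{eq:err}.
\end{proof}

\section{Decay Rate}

We now compare Theorem~\ref{thm:main} with the statements in \cite{FDVJ}.
Below, $C$ and $c$ denote positive universal constants.

\paragraph{The degradation.}
The estimate derived in \cite{FDVJ} for the left side of \eqref{eq:deg} is
$C\sqrt s\,\gamma(1+\frac1{\epsilon\nu})$. It holds with failure probability
$C\exp(-c\gamma^2m/\epsilon^2\nu^2)$, once $m$ exceeds a multiple of
$\gamma^{-2}s\log(N\sqrt m\,\epsilon\nu^2/\gamma)$. Taking
$t=\gamma^2m/\epsilon^2\nu^2$ in \eqref{eq:deg} gives the smaller bound
$\gamma$, with failure probability $\exp(-\gamma^2m/\epsilon^2\nu^2)$, once
$m\ge\epsilon^2\nu^2\gamma^{-2}L$. The factor $\epsilon^2\nu^2$ is not
displayed in the condition of \cite{FDVJ}, but the union bound there needs it
too.

\paragraph{The reconstruction error.}
With high probability, sub-Gaussian matrices have
$\delta=O(\sqrt{s\log(eN/s)/m})$ and randomly sampled Fourier matrices have
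$\delta=O(\sqrt{s\log^4(N)/m})$ \cite[Chs.~9 and~12]{FR}. Whenever $\delta$
decays in this way, \eqref{eq:err} is the rate announced in \cite{FDVJ}:
$\|\bs x-\hat{\bs x}\|_2=O(\sqrt{s/m})$ for all unit $\bs x\in\mK$, with
logarithms and resolutions left implicit as they are there.

The announced rate has to be read with this decay of $\delta$, as in
\cite{XJ}, for it is false when $\delta>0$ stays fixed. To see this, let
$\bs\Phi$ be $\sqrt{1+\delta}$ times a stack of $m/N$ unnormalized Fourier
matrices, and let $\bs x$ be a coordinate vector. By the law of large numbers,
$\hat{\bs x}\to(1+\delta)\bs x$ as $m\to\infty$.

The resolutions cannot be dropped either. When $\bs\Psi$ is binary as above,
each entry of $\frac1m\bs\Psi^*\bs z(\bs x)$ has variance at least
$(\frac14-\frac1{16})\epsilon^2\nu^2/m$. The choice
$\epsilon=2\sqrt s\max_{j,l}|\Phi_{jl}|$ puts every unit $s$-sparse vector in
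$\mK$. One may also choose $\epsilon\ge2\|\bs\Phi\bs x\|_\infty$ separately for
each signal, rescaling a single dither: apply the theorem with resolution $1$
to $\bs x/\epsilon$.

\paragraph{The factor $\log m$.}
Both $L$ and the estimate of \cite{FDVJ} contain $\log m$. The following
complement makes the quantization terms exactly $O(m^{-1/2})$. Nothing above
depends on it.

\begin{proposition}
Theorem~\ref{thm:main} holds with $L=5s\log(eN/s)$, provided the two square
roots are multiplied by a universal constant.
\end{proposition}

\begin{proof}
We use two results of Dudley. First, a class of Boolean functions of VC
dimension at most $v$ has covering numbers $\mathcal N(r)\le(2/r)^{Cv}$ in
$L^2(\mu)$, for every probability measure $\mu$ and $0<r<1$
\cite[Thm.~8.3.18]{Ve}. Second, let $X$ be a process on a finite space with a
metric $d\le1$, such that
$\E e^{\lambda(X_a-X_b)}\le e^{\lambda^2K^2d(a,b)^2}$ for all $\lambda\in\RR$.
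Then, for $u\ge0$,
$\max_{a,b}|X_a-X_b|\le CK(\int_0^1\sqrt{\log\mathcal N(r)}\,dr+u)$ with
probability at least $1-2e^{-u^2}$ \cite[Thm.~8.1.6]{Ve}.

Let $(\bs B,\kappa)$ be either pair used in Section~\ref{sec:bound}. Fix
$\bs\xi$, a set $\mS$ of size $s$, and a $2s$-sparse $\bs w\ne\bs0$. Put
$K:=\kappa\|\bs w\|_2$ and $X_{\bs h}:=\langle\bs w,\bs B^*\bs h\rangle$. Let
$\mZ_\mS$ be the set of codewords of signals supported in $\mS$. Viewed as
Boolean functions of the $2m$ bit positions, they have VC dimension at most
$2s$, since $p(2s+1,2s)<2^{2s+1}$.

Both \eqref{eq:mgf1} and \eqref{eq:mgf2} have the form
$\E e^{X_{\bs h}}\le\exp(\sum_jc_j|h_j|^2)$, with $c_j>0$ and
$2\epsilon^2\sum_jc_j\le K^2$. Let $\mu$ give mass $c_j/(2\sum_ic_i)$ to each
of the two bits of entry $j$, and let $d$ be the $L^2(\mu)$ distance. Then
$\sum_jc_j|z_j-z_j'|^2\le K^2d(\bs z,\bs z')^2$, so both results apply to the
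linear process $X$ on $\mZ_\mS$. For a single codeword, \eqref{eq:hyp} gives
$\mathbb P(X_{\bs z}>Ku)\le e^{-u^2}$. Hence there are a universal $C_0$ and a
variable $U\ge0$ with $\mathbb P(U>u)\le3e^{-u^2}$ such that
\[
\max_{\bs z\in\mZ_\mS}X_{\bs z}\le C_0K(\sqrt s+U)
\le C_0^2K^2+\tfrac s2+\tfrac{U^2}2 .
\]
Integrating the tail gives $\E e^{U^2/2}\le4$. With $\kappa':=2C_0\kappa$ and
$4e^{s/2}\le e^{2s}$, we obtain
\[
\E\max_{\bs z\in\mZ_\mS}\exp\langle\bs w,\bs B^*\bs z\rangle
\le e^{2s}\exp(\kappa'^2\|\bs w\|_2^2/4).
\]
Take $\bs w=\bs g/\kappa'$ and average over $\bs g$ as in \eqref{eq:gauss},
using $\max\E_{\bs g}\le\E_{\bs g}\max$. This gives
$\E\max_{\bs z\in\mZ_\mS}\exp(\|(\bs B^*\bs z)_\mT\|_2^2/2\kappa'^2)
\le e^{2s}2^k$. Summing over $\mS$ and $\mT$,
\[
\E\sup_{\bs x}F_{\kappa'}(\bs B^*\bs z(\bs x))
\le e^{2s}(eN/s)^{3s}\le(eN/s)^{5s}.
\]
Use this bound in place of Lemma~\ref{lem:max}, with $\kappa'$ in
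\eqref{eq:markov} and \eqref{eq:sym}.
\end{proof}

\section{Conclusion}

The uniform guarantee for QPBPQ follows from the size of the codebook,
Hoeffding's lemma and one symmetrization. The proof never compares the
codewords of nearby signals, so the discontinuity of the quantizer needs no
treatment. With $\bs\Psi=\bs\Phi$ and $\nu=0$, the proof of \eqref{eq:err}
also gives the PBPQ bound of \cite{XJ} for sparse signals in the 1-bit range.
It does rely on independent dithers across the entries of $\bs\Psi$, and
therefore does not cover the quantized fast Fourier transform explored
numerically in \cite{FDVJ}.

\end{document}
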